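# On the role of the inner product in optimality conditions for nonlinear conic programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Approximate Gradient Projection (AGP) and Complementary Approximate Karush-Kuhn-Tucker (CAKKT) conditions of conic programming are defined through orthogonal projections. They therefore involve an inner product that is not part of the problem, and we ask what depends on this choice. We first show that, for homogeneous Lipschitz measures of complementarity, one sequential condition implies another in all problems over a given cone exactly when the measures satisfy a linear inequality. For a pointed cone with nonempty interior, AGP determines the inner product up to a scaling of each direct summand of the cone. In semidefinite programming, it is not even invariant under congruence. CAKKT, instead, has a strongest version when the cone has nonempty interior, and we characterize the inner products that attain it. Finally, for a cone other than a subspace, AGP is sufficient for optimality in all convex problems exactly when the cone contains its dual. With the Frobenius inner product, AGP accepts non-optimal points even in linear problems over Euclidean distance matrices of order at least four.

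**Key words:** Nonlinear conic optimization, Sequential optimality conditions, Moreau decomposition, Preconditioning.

## 1 Introduction

Consider the *nonlinear conic programming* problem

$$\underset{x\in\mathbb R^n}{\text{Minimize}}\ \ f(x),\qquad\text{subject to}\ \ G(x)\in\mathcal K, \tag{NCP}$$

where $\mathbb E$ is a finite-dimensional real vector space, $\mathcal K\subseteq\mathbb E$ is a nonempty closed convex cone, and $f:\mathbb R^n\to\mathbb R$ and $G:\mathbb R^n\to\mathbb E$ are continuously differentiable. Neither the minimizers of (NCP) nor its Karush-Kuhn-Tucker (KKT) points depend on an inner product in $\mathbb E$.

Without constraint qualifications, the limit points of algorithms are described by sequential optimality conditions. In nonlinear programming (NLP), two of the main ones are the *Approximate Gradient Projection* (AGP) condition [13] and the *Complementary Approximate KKT* (CAKKT) condition [5]. Andreani, Gómez, Haeser, Mito and Ramos [3] extended both to (NCP) by splitting $G(x)$ into its projections onto $\mathcal K$ and onto the polar cone. They proved that feasible limit points of an Augmented Lagrangian method satisfy AGP, and also CAKKT under a Łojasiewicz-type inequality. AGP was later adapted to approximations of the cone [8]. For symmetric cones, a stronger form of CAKKT is obtained from the Jordan product [2, 4].

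Projections require an inner product, and changing it amounts to preconditioning the constraint. This happens, for instance, when $G(x)\succeq0$ is rewritten as $S^TG(x)S\succeq0$. The issue is easy to overlook in NLP, where rescaling each inequality has no effect. It is well known that self-duality depends on the inner product (see [9]), and Németh [14] recently used changes of inner product to restore order properties of projections. As far as we know, the following question has not been raised:

*How do the AGP and CAKKT points of a problem depend on the inner product, and which inner products make these conditions reliable?*

Sequential conditions are usually compared through individual counterexamples. We replace these by a general criterion (Theorem 3.1), which decides whether the condition of one inner product implies that of another. It shows that AGP and CAKKT are independent of the inner product only when $\mathcal K$ is a subspace or a half-space (Theorem 4.1).

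Beyond this, the two conditions behave differently. For a pointed cone with nonempty interior, two inner products give the same AGP points in all problems only if they give the same projection (Theorem 4.2). In contrast, CAKKT is the same for all inner products in which the polar cone is strictly acute, and this version implies all the others (Theorem 4.3). On a symmetric cone, the usual CAKKT condition is produced exactly by the inner products that make the cone self-dual (Theorem 6.1).

Reliability is also governed by the angles of the polar cone. AGP is known to be sufficient for optimality in convex NLP with inequality constraints [13]. We prove that this persists exactly when $\mathcal K$ contains its dual or is a subspace (Theorem 5.2). For linear problems over $\mathcal K\times\mathcal K$, it persists exactly when $\mathcal K$ contains its dual or is polyhedral (Theorem 5.3). It fails for linear problems over a single cone of Euclidean distance matrices of order at least four, a family proposed as an application in [3, Remark 2].

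The paper is organized as follows. Section 2 writes the conditions in an arbitrary inner product. Section 3 proves the comparison criterion, which is applied in Section 4. Section 5 deals with convex and linear problems, Section 6 with particular cones, and Section 7 contains final remarks.

## 2 Preliminaries

### 2.1 Inner products and projections

Fix a reference inner product $\langle\cdot,\cdot\rangle$ in $\mathbb E$. The norm, the distance $\operatorname{dist}_{\mathcal K}$, adjoints, and the polar $\mathcal K^\circ:=\{\Lambda:\langle\Lambda,z\rangle\le0,\ \forall z\in\mathcal K\}$ all refer to it. We write $\operatorname{ri}$ for the relative interior. A cone is *proper* when it is pointed and has nonempty interior.

Every inner product has the form $\langle u,v\rangle_Q:=\langle u,Q^{-1}v\rangle$ for a self-adjoint positive definite operator $Q$, and we identify it with $Q$. In this inner product the polar of $\mathcal K$ is $Q\mathcal K^\circ$. The corresponding projection $\Pi_Q$ onto $\mathcal K$ is Lipschitz and positively homogeneous. By Moreau's decomposition,

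$$p=\Pi_Q(z)\iff p\in\mathcal K\ \text{ and }\ z=p+Q\mu\ \text{ for some }\mu\in\mathcal K^\circ\text{ with }\langle\mu,p\rangle=0. \tag{1}$$

In particular, $\Pi_Q(z)=0$ if, and only if, $z\in Q\mathcal K^\circ$.

We call $Q$ *acute* when $\langle\Lambda,Q\mu\rangle\ge0$ for all $\Lambda,\mu\in\mathcal K^\circ$. This says that $\mathcal K$ contains its dual cone $-Q\mathcal K^\circ$. We call $Q$ *strictly acute* when the inequality is strict for all nonzero $\Lambda,\mu\in\mathcal K^\circ$.

**Lemma 2.1.**

1. *If $\langle\mu,y\rangle>0$, then $Q\mu=y$ for some inner product $Q$.*
2. *If $Q$ is not acute, there are $\mu,\nu,\Lambda_0\in\operatorname{ri}\mathcal K^\circ$ with $\langle\nu,Q\mu\rangle<0$ and $\langle\Lambda_0,Q\mu\rangle=0$.*

*Proof.* For item 1, add the operator $y\langle y,\cdot\rangle/\langle\mu,y\rangle$ to the orthogonal projector onto $\mu^\perp$. For item 2, $\mu$ and $\nu$ exist because $\operatorname{ri}\mathcal K^\circ$ is dense in $\mathcal K^\circ$. Since $\langle\mu,Q\mu\rangle>0$, the segment $[\nu,\mu]$ contains a suitable $\Lambda_0$. □

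### 2.2 Sequential optimality conditions

Let $\mathcal L(x,\Lambda):=f(x)+\langle\Lambda,G(x)\rangle$. Following [3], we consider a feasible point $\bar x$ and sequences such that

$$x^k\to\bar x,\qquad\Lambda^k\in\mathcal K^\circ,\qquad\nabla_x\mathcal L(x^k,\Lambda^k)\to0. \tag{2}$$

Since $\langle Q\Lambda,z\rangle_Q=\langle\Lambda,z\rangle$, a change of inner product only renames the multiplier in (2). What it affects is complementarity.

**Definition 2.1.** A *complementarity measure* is a function $\omega:\mathbb E\times\mathcal K^\circ\to\mathbb R_+$ such that $\omega(sz,t\Lambda)=st\,\omega(z,\Lambda)$ for $s,t\ge0$ and, for some constant $\ell$,

$$|\omega(z,\Lambda)-\omega(z',\Lambda')|\le\ell\big(\|z-z'\|\|\Lambda\|+\|z'\|\|\Lambda-\Lambda'\|\big). \tag{3}$$

A feasible point $\bar x$ is *$\omega$-stationary* when some sequences satisfy (2) and $\omega(G(x^k),\Lambda^k)\to0$.

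The conditions of [3, Definitions 3.2 and 3.3] in the inner product $Q$ are denoted by $\mathrm{AGP}_Q$ and $\mathrm{CAKKT}_Q$. They correspond, respectively, to the measures

$$\alpha_Q(z,\Lambda):=-\langle\Lambda,\Pi_Q(z)\rangle,\qquad\gamma_Q(z,\Lambda):=\alpha_Q(z,\Lambda)+|\langle\Lambda,z-\Pi_Q(z)\rangle|.$$

Other examples are the measure $\max\{0,-\langle\Lambda,z\rangle\}$ of the s-AKKT condition (see [6] and [3, Remark 3]) and the measure $\|\Lambda\circ z\|$ of the Jordan version of CAKKT [2]. If $T$ is an invertible linear map, rewriting the constraint as $TG(x)\in T\mathcal K$ is the same as taking $Q^{-1}=T^*T$.

We say that one condition *implies* another when, in every problem with the cone $\mathcal K$, every point satisfying the first also satisfies the second. The sequences need not be the same.

We also use the Augmented Lagrangian method of [3, Algorithm 1]. Its feasible limit points satisfy AGP in the inner product with which it is run [3, Theorem 4.1]. Our counterexamples use the admissible safeguarding set $\mathcal B=\{0\}$. With this choice, $x^k$ is an approximate stationary point of $f+\frac{\rho_k}2\operatorname{dist}_{\mathcal K}^2(G)$. The parameter $\rho_k$ is kept if $k=0$ or $\operatorname{dist}_{\mathcal K}(G(x^k))\le\sigma\operatorname{dist}_{\mathcal K}(G(x^{k-1}))$. Otherwise, any $\rho_{k+1}\ge\tau\rho_k$ is chosen. Here $0<\sigma<1<\tau$.

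## 3 A comparison criterion for sequential conditions

An inequality between two measures clearly yields an implication between their conditions. The converse is harder, because a counterexample must exclude every sequence converging to the point. We build a problem in which (2) forces the constraint value and the multiplier to follow prescribed directions with prescribed accuracy. The use of critical points accumulating at $\bar x$ goes back to the examples in [5] and [3, Example 3.2].

**Theorem 3.1.** *Let $\omega_1$ and $\omega_2$ be complementarity measures. Then $\omega_1$-stationarity implies $\omega_2$-stationarity if, and only if, $\omega_2\le C\omega_1$ for some $C>0$. If there is no such $C$, there is a counterexample with $f$ linear, $G$ of class $C^\infty$, and $n=\dim\mathbb E+2$.*

*Proof.* Suppose that there is no such $C$. By homogeneity, for each $j\ge1$ there are $z_j\in\mathbb E$ and $\Lambda_j\in\mathcal K^\circ$ with

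$$\|z_j\|=1,\qquad\omega_2(z_j,\Lambda_j)=1,\qquad\omega_1(z_j,\Lambda_j)<1/j.$$

Let $e_j:=\Lambda_j/\|\Lambda_j\|^2$ and let $R_j$ be the orthogonal projector onto $\Lambda_j^\perp$. Then $\Gamma=\langle\Gamma,e_j\rangle\Lambda_j+R_j\Gamma$ for every $\Gamma\in\mathbb E$.

Put $r_j:=1/(j(1+\|\Lambda_j\|))$. Take a $C^\infty$ function $\chi_j:\mathbb E\to[0,1]$ that vanishes for $\|w\|\ge r_j$ and has $\chi_j(0)=1$. Choose $\delta_j>0$ with

$$\delta_j\|e_j\|\le r_j,\qquad\delta_j\sup\|\nabla\chi_j\|\le1/j,$$

and define

$$\eta_j(u):=\delta_j\tanh(u/\delta_j),\qquad H_j(w,u):=z_j+R_jw+\chi_j(w)\eta_j(u)e_j.$$

Note that $|\eta_j|\le\delta_j$, $0<\eta_j'\le1$, $\eta_j(0)=0$ and $\eta_j'(0)=1$.

Take a nonzero $C^\infty$ function $\phi_j\ge0$ supported in $(2^{-j-1},2^{-j})$. Scale it so that $\phi_j(t)H_j(w,u)$ and its derivatives of order at most $j$ are bounded by $2^{-j}$ on the ball of radius $j$ about the origin. For $x=(t,w,u)\in\mathbb R\times\mathbb E\times\mathbb R$, set

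$$f(x):=-u,\qquad G(x):=\sum_{j\ge1}\phi_j(t)H_j(w,u).$$

Then $G$ is $C^\infty$ and $\bar x=0$ is feasible.

If every $\phi_j(t)$ vanishes, then $\partial_u\mathcal L=-1$. If $\phi_j(t)>0$, write $\Gamma:=\phi_j(t)\Lambda$ and $\theta:=\langle\Gamma,e_j\rangle$. Then

$$\partial_t\mathcal L=\phi_j'(t)\langle\Lambda,H_j\rangle,\qquad\nabla_w\mathcal L=R_j\Gamma+\theta\eta_j(u)\nabla\chi_j(w),\qquad\partial_u\mathcal L=-1+\theta\chi_j(w)\eta_j'(u), \tag{4}$$

and $\omega_i(G(x),\Lambda)=\omega_i(H_j(w,u),\Gamma)$ for $i=1,2$.

*The origin is $\omega_1$-stationary.* Let $t_j$ maximize $\phi_j$. At $x=(t_j,0,0)$ with $\Lambda=\Lambda_j/\phi_j(t_j)$, all the expressions in (4) vanish. The measure $\omega_1$ equals $\omega_1(z_j,\Lambda_j)$, which tends to zero.

*The origin is not $\omega_2$-stationary.* Take any sequences satisfying (2), and omit the index $k$. For large $k$, the convergence $\partial_u\mathcal L\to0$ forces $\phi_j(t)>0$ for some $j=j(k)$, together with $\chi_j(w)>0$ and $\theta\ge1/2$. Since $t\to0$, we have $j\to\infty$. From $\chi_j(w)>0$ we get $\|H_j-z_j\|\le2r_j$, and (4) gives

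$$\|\Gamma/\theta-\Lambda_j\|=\|R_j\Gamma\|/\theta\le2\|\nabla_w\mathcal L\|+1/j.$$

Hence, by (3),

$$|1-\omega_2(H_j,\Gamma/\theta)|\le\ell\big(2/j+3(2\|\nabla_w\mathcal L\|+1/j)\big)\to0.$$

Therefore $\omega_2(G(x),\Lambda)=\theta\,\omega_2(H_j,\Gamma/\theta)$ has lower limit at least $1/2$. □

Since $\alpha_Q$ is linear in $\Lambda$ and $\mathcal K^{\circ\circ}=\mathcal K$, we obtain:

**Corollary 3.2.** *$\mathrm{AGP}_{Q_1}$ implies $\mathrm{AGP}_{Q_2}$ if, and only if, there is $C>0$ such that $C\,\Pi_{Q_1}(z)-\Pi_{Q_2}(z)\in\mathcal K$ for every $z\in\mathbb E$.*

When two measures have different zeros, a simpler problem is often enough.

**Lemma 3.3.** *Let $z\in\mathbb E$ and $\Lambda\in\mathcal K^\circ$, and let $\phi\ge0$ be a $C^1$ function with $\phi(0)=0$. Consider*

$$\underset{(t,w)\in\mathbb R\times\mathbb E}{\text{Minimize}}\ \ -\langle\Lambda,w\rangle,\qquad\text{subject to}\ \ \phi(t)w\in\mathcal K. \tag{5}$$

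*If $(0,z)$ is $\omega$-stationary, then $\omega(z,\Lambda)=0$. The converse holds when $\phi(t)=t^2$ and $\langle\Lambda,z\rangle=0$.*

*Proof.* Stationarity in $w$ gives $\phi(t^k)\Lambda^k\to\Lambda$. Hence $\omega(\phi(t^k)w^k,\Lambda^k)=\omega(w^k,\phi(t^k)\Lambda^k)\to\omega(z,\Lambda)$. For the converse, take the points $(1/k,z)$ and the multipliers $k^2\Lambda$. □

Note that $\gamma_Q(z,\Lambda)\ge|\langle\Lambda,z\rangle|$. So, whenever $\gamma_Q(z,\Lambda)=0<\omega(z,\Lambda)$, a constraint of degree three shows that $\mathrm{CAKKT}_Q$ does not imply $\omega$-stationarity.

## 4 Dependence on the inner product

We begin with the cones for which the choice is irrelevant.

**Theorem 4.1.** *If $\mathcal K$ is a subspace or a half-space, then $\mathrm{AGP}_Q$ and $\mathrm{CAKKT}_Q$ do not depend on $Q$. For every other cone, there are $Q_1$ and $Q_2$ such that $\mathrm{CAKKT}_{Q_1}$ does not even imply $\mathrm{AGP}_{Q_2}$.*

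*Proof.* For a subspace, $\langle\Lambda,\Pi_Q(z)\rangle=0$. For a half-space, $\langle\Lambda,\Pi_Q(z)\rangle=\min\{0,\langle\Lambda,z\rangle\}$. In both cases the measures do not depend on $Q$.

Otherwise, $\mathcal K^\circ$ is neither a subspace nor a ray, so its relative boundary contains some $\mu\ne0$. A nontrivial supporting hyperplane at $\mu$ provides $p\in\mathcal K$ and $\Lambda\in\mathcal K^\circ$ with $\langle\mu,p\rangle=0>\langle\Lambda,p\rangle$. Since $\mu$ and $\Lambda$ are linearly independent, there is $z$ with $\langle\Lambda,z\rangle=0$ and $\langle\mu,z\rangle=1$.

By Lemma 2.1, choose $Q_1$ and $Q_2$ with $Q_1\mu=z$ and $Q_2\mu=z-p$. By (1), $\Pi_{Q_1}(z)=0$ and $\Pi_{Q_2}(z)=p$. Thus $\gamma_{Q_1}(z,\Lambda)=0<\alpha_{Q_2}(z,\Lambda)$, and Lemma 3.3 applies. □

Next, we show that the inner product can essentially be recovered from the AGP points. Since the reference inner product is arbitrary, it suffices to compare $Q$ with the identity $I$.

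**Theorem 4.2.** *Let $\mathcal K$ be proper. The following are equivalent:*

- *(a) $\mathrm{AGP}_I$ and $\mathrm{AGP}_Q$ imply each other;*
- *(b) $Q\mathcal K^\circ=\mathcal K^\circ$, and $\mathrm{AGP}_I$ implies $\mathrm{AGP}_Q$;*
- *(c) $Q\mathcal K^\circ=\mathcal K^\circ$, and in every problem all feasible limit points of the Augmented Lagrangian method, run with $I$, satisfy $\mathrm{AGP}_Q$;*
- *(d) $\mathcal K=\mathcal K_1\oplus\dots\oplus\mathcal K_r$, where the cones $\mathcal K_i$ lie in distinct eigenspaces of $Q$;*
- *(e) $\Pi_Q=\Pi_I$.*

*In particular, if $\mathcal K$ is not a direct sum of two nonzero cones, then (a) holds only when $Q$ is a multiple of $I$.*

*Proof.* Assume (a). By Corollary 3.2 and pointedness, $\Pi_I$ and $\Pi_Q$ vanish at the same points, so $Q\mathcal K^\circ=\mathcal K^\circ$. This gives (b). Item (b) implies (c) by [3, Theorem 4.1].

Assume (c). We claim that

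$$\langle z-\Pi_I(z),\Pi_Q(z)\rangle=0,\qquad\forall z\in\mathbb E. \tag{6}$$

Let $\Lambda:=z-\Pi_I(z)$, which we may assume to be nonzero. Consider (5) with $\phi(t):=e^{-1/t^2}\sin^2(1/t)$ and $\phi(0):=0$. Choose critical points $t_j\to0$ of $\phi$ with $0<\phi(t_{j+1})^2\le\phi(t_j)^2/\tau$. The penalty function is

$$-\langle\Lambda,w\rangle+\tfrac\rho2\,\phi(t)^2\operatorname{dist}_{\mathcal K}^2(w).$$

Since the gradient of $\frac12\operatorname{dist}^2_{\mathcal K}$ at $z$ is $\Lambda$, the point $(t_j,z)$ is stationary when $\rho=\phi(t_j)^{-2}$.

Start the method with $\rho_0=\phi(t_0)^{-2}$. Let it return $(t_j,z)$ whenever $\rho_k=\phi(t_j)^{-2}$, and let each increase of the parameter move from $j$ to $j+1$. These points are infeasible, so repeating one of them triggers an increase. Hence the iterates converge to the feasible point $(0,z)$. By (c) and Lemma 3.3, $\alpha_Q(z,\Lambda)=0$, which is (6).

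Now let $\mathbb R_+\mu=\mathcal K^\circ\cap p^\perp$, with $p\in\mathcal K$, be an exposed ray of $\mathcal K^\circ$. For $s>0$, put $z_s:=sp+Q\mu$. Then $\Pi_Q(z_s)=sp$ by (1), so (6) gives

$$z_s-\Pi_I(z_s)\in\mathcal K^\circ\cap p^\perp=\mathbb R_+\mu.$$

As $s\to0$, the left side tends to $Q\mu$, because $Q\mu\in\mathcal K^\circ$. Thus $\mu$ is an eigenvector of $Q$.

A nonzero pointed closed convex cone is the closed conic hull of its exposed rays [15, Corollary 18.7.1]. Therefore $\mathcal K^\circ$ is the orthogonal sum of its intersections with the eigenspaces of $Q$. Taking polars gives (d). This last step is in the spirit of [12].

Under (d), the eigenspaces are mutually orthogonal in both inner products, and the two inner products are proportional on each eigenspace. This gives (e), which clearly implies (a). □

The situation is different for CAKKT. Consider the complementarity measure

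$$\gamma_*(z,\Lambda):=|\langle\Lambda,z\rangle|+\|\Lambda\|\operatorname{dist}_{\mathcal K}(z).$$

By the equivalence of norms, $\gamma_*$-stationarity does not depend on the inner product. Products of multiplier norms and distances are familiar from sequential subdifferential calculus [17].

**Theorem 4.3.**

- *(a) $\gamma_*$-stationarity implies $\mathrm{CAKKT}_Q$ for every $Q$.*
- *(b) Suppose that $\mathcal K$ has nonempty interior. Then strictly acute inner products exist. Moreover, $\mathrm{CAKKT}_Q$ implies $\mathrm{CAKKT}_{Q'}$ for every $Q'$ if, and only if, $Q$ is strictly acute. In that case $\mathrm{CAKKT}_Q$ is equivalent to $\gamma_*$-stationarity.*
- *(c) If $\mathcal K$ is proper and $\dim\mathbb E\ge2$, then no $\mathrm{AGP}_Q$ implies $\mathrm{AGP}_{Q'}$ for every $Q'$.*

*Proof.* (a) We have $\gamma_Q(z,\Lambda)\le|\langle\Lambda,z\rangle|+2\|\Lambda\|\|z-\Pi_Q(z)\|$, and $\|z-\Pi_Q(z)\|$ is at most a constant times $\operatorname{dist}_{\mathcal K}(z)$.

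(b) Take $e\in\operatorname{int}\mathcal K$ and $\varepsilon>0$ such that $-\langle\Lambda,e\rangle\ge\varepsilon\|\Lambda\|$ on $\mathcal K^\circ$. Then $I+\beta e\langle e,\cdot\rangle$ is strictly acute for $\beta>\varepsilon^{-2}$ (compare [14, Section 9]).

Let $Q$ be strictly acute. By compactness, there is $\delta>0$ with $\langle\Lambda,Q\mu\rangle\ge\delta\|\Lambda\|\|Q\mu\|$ for all $\Lambda,\mu\in\mathcal K^\circ$. By (1),

$$\gamma_Q(z,\Lambda)\ge\delta\|\Lambda\|\|z-\Pi_Q(z)\|\ge\delta\|\Lambda\|\operatorname{dist}_{\mathcal K}(z).$$

Hence $\gamma_*\le(1+1/\delta)\gamma_Q$, and (a) gives the implication and the equivalence.

If $Q$ is not strictly acute, take nonzero $\nu,\mu\in\mathcal K^\circ$ with $\langle\nu,Q\mu\rangle\le0$. Some $\Lambda\in[\nu,\mu]$ satisfies $\langle\Lambda,Q\mu\rangle=0$, and $\Lambda\ne0$ because $\mathcal K^\circ$ is pointed. For $z:=Q\mu\notin\mathcal K$ we get $\gamma_Q(z,\Lambda)=0<\gamma_*(z,\Lambda)$. By Lemma 3.3, $\mathrm{CAKKT}_Q$ does not imply $\mathrm{CAKKT}_{Q'}$ when $Q'$ is strictly acute.

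(c) Take a nonzero $z\in Q\mathcal K^\circ$. The pointed cone $\mathcal K^\circ$ contains no open half-space, so $\langle\nu,z\rangle>0$ for some $\nu\notin\mathcal K^\circ$. Choose $Q'$ with $Q'\nu=z$. Then $\Pi_Q(z)=0\ne\Pi_{Q'}(z)$. Since $\mathcal K$ is pointed, the inclusion in Corollary 3.2 fails. □

**Remark 1.** Under the Łojasiewicz-type hypothesis of [3, Theorem 4.2], the Augmented Lagrangian method reaches the strongest version. When $\rho_k\to\infty$, the proof of that theorem shows that $\rho_k\operatorname{dist}^2_{\mathcal K}(G(x^k))\to0$, and the multiplier update gives $\|\Lambda^k\|\le\rho_k\operatorname{dist}_{\mathcal K}(G(x^k))+O(1)$. Otherwise $\{\Lambda^k\}$ is bounded. In both cases $\gamma_*(G(x^k),\Lambda^k)\to0$. So the conclusion of [3, Theorem 4.2] holds in all inner products at once. By Theorem 4.2 above, the conclusion of [3, Theorem 4.1] need not.

## 5 Strength of AGP in convex and linear problems

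We call (NCP) *convex* when $f$ and all the functions $\langle\Lambda,G(\cdot)\rangle$, $\Lambda\in\mathcal K^\circ$, are convex. We call it *linear* when $f$ and $G$ are affine. A condition is *sufficient* for a class of problems when, in that class, it holds only at global minimizers. The next lemma is the standard argument for sufficiency; see, for instance, [18, Theorem 3.5].

**Lemma 5.1.** *Suppose that (NCP) is convex and that (2) holds at a feasible point $\bar x$, with $\limsup_k\langle\Lambda^k,G(x^k)\rangle\ge0$. Then $\bar x$ is a global minimizer.*

*Proof.* For every feasible $x$,

$$f(x)\ge\mathcal L(x,\Lambda^k)\ge f(x^k)+\langle\Lambda^k,G(x^k)\rangle+\langle\nabla_x\mathcal L(x^k,\Lambda^k),x-x^k\rangle.$$

Take upper limits. □

It follows that $\mathrm{CAKKT}_Q$ is sufficient for convex problems for every $Q$. This is not true of AGP.

**Theorem 5.2.** *$\mathrm{AGP}_Q$ is sufficient for convex problems over $\mathcal K$ if, and only if, $Q$ is acute or $\mathcal K$ is a subspace. Otherwise, there is a counterexample with two variables and a linear objective function.*

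*Proof.* If $Q$ is acute, then (1) gives

$$\langle\Lambda,z\rangle=-\alpha_Q(z,\Lambda)+\langle\Lambda,Q\mu\rangle\ge-\alpha_Q(z,\Lambda), \tag{7}$$

and Lemma 5.1 applies. If $\mathcal K$ is a subspace, then $\langle\Lambda^k,G(\cdot)\rangle$ is affine and vanishes at $\bar x$. Its gradient is bounded by (2), so $\langle\Lambda^k,G(x^k)\rangle\to0$ and Lemma 5.1 applies again.

Suppose that neither alternative holds. Let $\mathbb L:=\mathcal K\cap-\mathcal K$ and choose $e\in\mathcal K\setminus\mathbb L$. Then $\langle\Lambda,e\rangle<0$ for all $\Lambda\in\operatorname{ri}\mathcal K^\circ$. Take $\mu$ and $\nu$ from Lemma 2.1, and define on $\mathbb R^2$

$$\psi(x):=(\|x\|-x_2)^2,\qquad f(x):=x_2,\qquad G(x):=x_1Q\mu-\psi(x)e.$$

The function $\psi$ is convex and $C^1$, so the problem is convex. Both $(0,1)$ and $(0,0)$ are feasible, so $\bar x:=(0,1)$ is not optimal. As $t\downarrow0$,

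$$\psi(t,1)=O(t^4),\qquad\partial_1\psi(t,1)=O(t^3),\qquad\partial_2\psi(t,1)<0.$$

Since $\operatorname{span}\mathcal K^\circ=\mathbb L^\perp$ and $\mathbb E=\mathbb L\oplus Q\mathbb L^\perp$, the cone $\mathbb L+Q\mathcal K^\circ$ is a neighborhood of $Q\mu$. As $G(t,1)/t\to Q\mu$, this cone contains $G(t,1)$ for small $t>0$. By (1), $\Pi_Q(G(t,1))\in\mathbb L$, and so $\alpha_Q(G(t,1),\Lambda)=0$ for every $\Lambda\in\mathcal K^\circ$.

Also, $\partial_1G(t,1)\to Q\mu$. Hence, for small $t$, some $\Lambda_t\in[\nu,\mu]$ is orthogonal to $\partial_1G(t,1)$. It satisfies

$$\langle\Lambda_t,\partial_2G(t,1)\rangle=-\partial_2\psi(t,1)\langle\Lambda_t,e\rangle<0.$$

A positive multiple of $\Lambda_t$ therefore annihilates $\nabla_x\mathcal L$ at $(t,1)$. Thus $\bar x$ satisfies $\mathrm{AGP}_Q$. □

**Remark 2.** It is observed in [3, Remark 3] that AGP implies s-AKKT for self-dual cones. The exact requirement is that $Q$ be acute. This is sufficient by (7). It is necessary by Theorem 3.1, applied with $z=Q\mu$ and $\Lambda=\nu$ from Lemma 2.1.

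The failure is not caused by the nonlinearity of $G$. In the next result, $\mathbb E\times\mathbb E$ carries the product of two copies of $Q$.

**Theorem 5.3.** *$\mathrm{AGP}_Q$ is sufficient for linear problems over $\mathcal K\times\mathcal K$ if, and only if, $Q$ is acute or $\mathcal K$ is polyhedral.*

*Proof.* Both properties pass to products, and Theorem 5.2 covers the acute case. So consider an AGP sequence of a linear problem over a polyhedral cone. Let $\bar z:=G(\bar x)$ and $p^k:=\Pi_Q(G(x^k))$, so that $p^k\to\bar z$. By polyhedrality, $2p^k-\bar z$ belongs to the cone for large $k$. Hence

$$\langle\Lambda^k,G(x^k)\rangle=\langle\Lambda^k,\bar z\rangle+\langle DG(\bar x)^*\Lambda^k,x^k-\bar x\rangle\ge2\langle\Lambda^k,p^k\rangle+o(1)=o(1), \tag{8}$$

and Lemma 5.1 applies.

Conversely, suppose that $Q$ is not acute and $\mathcal K$ is not polyhedral. Take $Q$ as the reference inner product. After restricting to the orthogonal complement of $\mathcal K\cap-\mathcal K$, we may assume that $\mathcal K$ is pointed. Lemma 2.1 gives orthogonal vectors $\Lambda_0,\mu\in\operatorname{int}\mathcal K^\circ$, which are nonzero. Then

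$$\Lambda_0^\perp\cap\mathcal K=\{0\},\qquad\mathcal K^\circ+\mathbb R\Lambda_0=\mathbb E.$$

The cone $\mathcal K$ has infinitely many extreme rays. Choose unit generators $v_k$ of extreme rays with $v_k\to v$ and $v_k\ne v$. Let $R$ be the orthogonal projector onto $v^\perp$. Passing to a subsequence, $Rv_k/\|Rv_k\|\to d$. Choose a linear map $T:\mathbb E\to\mathbb E$ with kernel $\mathbb Rv$, range $\Lambda_0^\perp$, and $Td=\mu$. Consider

$$\underset{x\in\mathbb E}{\text{Minimize}}\ \ \langle v,x\rangle,\qquad\text{subject to}\ \ (x,Tx)\in\mathcal K\times\mathcal K.$$

The feasible set is $\mathbb R_+v$, so $\bar x:=v$ is not optimal. Since $Tv_k/\|Rv_k\|\to\mu$, we have $Tv_k\in\mathcal K^\circ$ for large $k$. The projection of $(v_k,Tv_k)$ is then $(v_k,0)$.

By extremality, $v_k-v/k\notin\mathcal K$. Separation gives $\Lambda_1^k\in\mathcal K^\circ$ with $0\ge\langle\Lambda_1^k,v_k\rangle>\langle\Lambda_1^k,v\rangle/k$. Normalize it so that $\langle\Lambda_1^k,v\rangle=-1$. Since $T^*\Lambda_0=0$,

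$$-(v+\Lambda_1^k)\in v^\perp=T^*\mathbb E=T^*\mathcal K^\circ.$$

So there is $\Lambda_2^k\in\mathcal K^\circ$ with $v+\Lambda_1^k+T^*\Lambda_2^k=0$. The AGP measure at $v_k$ with multiplier $(\Lambda_1^k,\Lambda_2^k)$ is $-\langle\Lambda_1^k,v_k\rangle<1/k$. Thus $v$ satisfies AGP. □

**Remark 3.** In general, two factors are needed. Over a single Lorentz cone, $\mathrm{AGP}_Q$ is sufficient for linear problems for every $Q$. Indeed, if $\bar z$ is zero or an interior point, then (8) holds. Otherwise, $\mathcal K^\circ\cap\bar z^\perp$ is a ray. Write $G(x^k)=p^k+Q\mu^k$ as in (1), so that $\mu^k\to0$. Along a bounded subsequence of $\{\Lambda^k\}$, we have $\langle\Lambda^k,Q\mu^k\rangle\to0$. If instead $\|\Lambda^k\|\to\infty$, then the directions of $\Lambda^k$ and of the nonzero $\mu^k$ approach that ray, so $\langle\Lambda^k,Q\mu^k\rangle\ge0$ for large $k$. In both cases Lemma 5.1 applies.

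## 6 Contextualization in some particular cones

### 6.1 Symmetric cones

Let $\mathbb E$ be a Euclidean Jordan algebra with unit $e$, and take the trace inner product as reference. Let $\mathcal K$ be the cone of squares and $\preceq$ its order, so that $\mathcal K^\circ=-\mathcal K$. Writing $z=z_+-z_-$ and $|z|=z_++z_-$ for the spectral parts, we have $\gamma_I(z,\Lambda)=-\langle\Lambda,|z|\rangle$.

We use the following facts about the quadratic representation $P$ [7, Chapters II and III]. The operator $P(a)$ is self-adjoint, maps $\mathcal K$ into itself, and satisfies

$$P(a)e=a^2,\qquad P(a)^2=P(a^2),\qquad P(P(a)y)=P(a)P(y)P(a).$$

For $a\in\operatorname{int}\mathcal K$, it is a positive definite automorphism of $\mathcal K$. We also use that the square root preserves the order on $\mathcal K$ [10], and that an automorphism of $\mathcal K$ fixing $e$ is an automorphism of the algebra [1, Theorem 2.80], hence orthogonal.

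**Theorem 6.1.** *On a symmetric cone, $\mathrm{CAKKT}_Q$ is equivalent to $\mathrm{CAKKT}_I$ if, and only if, $\mathcal K$ is self-dual in the inner product $Q$. In particular, CAKKT is invariant under all automorphisms of $\mathcal K$.*

*Proof.* Self-duality in $Q$ means that $Q\mathcal K=\mathcal K$. Suppose that it holds, and let $a:=(Qe)^{1/2}$. Then $P(a)^{-1}Q$ preserves $\mathcal K$ and fixes $e$, so it is orthogonal. By uniqueness of the polar decomposition, $Q=P(a)=B^2$, where $B:=P(a^{1/2})$.

For $z=By$, (1) gives $\Pi_Q(z)=By_+$, and so $\gamma_Q(z,\Lambda)=-\langle\Lambda,B|y|\rangle$. Choose $0<\beta_1\le\beta_2$ with $\beta_1e\preceq a\preceq\beta_2e$. Since $(By)^2=BP(y)Be=BP(y)a$,

$$\beta_1B(y^2)\preceq(By)^2\preceq\beta_2B(y^2).$$

The same bounds hold for $(B|y|)^2$, because $|y|^2=y^2$. Taking square roots, with $\kappa:=(\beta_2/\beta_1)^{1/2}$,

$$\kappa^{-1}B|y|\preceq|By|\preceq\kappa B|y|.$$

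(For matrices, a bound of this type is known in relative perturbation theory [16].) Hence $\kappa^{-1}\gamma_Q\le\gamma_I\le\kappa\gamma_Q$.

Conversely, suppose that the two conditions are equivalent. By Theorem 3.1, $\gamma_I$ and $\gamma_Q$ have the same zeros.

Let $c$ be a primitive idempotent. From $\gamma_I(-c,c-e)=0$ we get $\Pi_Q(-c)\in\mathcal K\cap(e-c)^\perp=\mathbb R_+c$. The orthogonality in (1) then forces $\Pi_Q(-c)=0$. Such idempotents generate $\mathcal K$, so $\mathcal K\subseteq Q\mathcal K$.

If $Q$ were not acute, Lemma 2.1 would give $\Lambda_0\in\operatorname{int}\mathcal K^\circ$ and $\mu\ne0$ with $\gamma_Q(Q\mu,\Lambda_0)=0$, whereas $\gamma_I(Q\mu,\Lambda_0)>0$. So $Q$ is acute, that is, $Q\mathcal K\subseteq\mathcal K$.

For the last assertion, the inner product $\langle T\cdot,T\cdot\rangle$ makes $\mathcal K$ self-dual for every automorphism $T$. □

**Remark 4.** Suppose that the rank is at least two, as in NLP with two or more inequalities. The trace inner product is acute but not strictly acute, while $I+\beta e\langle e,\cdot\rangle$ is strictly acute for every $\beta>0$. By Theorem 4.3, this arbitrarily small perturbation makes CAKKT strictly stronger. The resulting condition is not implied by the Jordan version of CAKKT either: for a primitive idempotent $c$, we have $(c-e)\circ(-c)=0<\gamma_*(-c,c-e)$, and Theorem 3.1 applies.

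### 6.2 Semidefinite programming

Let $\mathcal K=\mathbb S^m_+$, with the trace inner product as reference.

**Corollary 6.2.** *Let $S$ be an invertible matrix.*

- *(a) The constraints $G(x)\succeq0$ and $S^TG(x)S\succeq0$ always have the same CAKKT points.*
- *(b) If $S$ is not a multiple of an orthogonal matrix, then neither of the two AGP conditions implies the other. Moreover, for some problem, the Augmented Lagrangian method applied to one formulation can converge to a feasible point that violates AGP for the other.*

*Proof.* Item (a) follows from Theorem 6.1. For (b), we have $Q^{-1}X=WXW$ with $W:=SS^T$, so $Q\mathcal K^\circ=\mathcal K^\circ$. Item (d) of Theorem 4.2 would make every extreme generator $vv^T$ an eigenvector of $Q$. Then every $v\neq 0$ would be an eigenvector of $W$, and $W$ would be a multiple of the identity. Hence items (b) and (c) of Theorem 4.2 fail. The roles of the two formulations are symmetric. □

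The phenomenon also occurs with polynomial data.

**Example 6.1.** For $(t,X)\in\mathbb R\times\mathbb S^2$, let $y(t):=(1,t)^T$ and

$$f:=X_{22},\qquad G:=\operatorname{Diag}\big(t^2X,\ y(t)y(t)^T\big),\qquad\bar x:=(0,Z),\qquad Z:=\operatorname{Diag}(1,-1).$$

*AGP holds for $G$.* At $(t,Z)$ with $t\neq0$, take $\Lambda:=-\operatorname{Diag}(t^{-2}e_2e_2^T,\,qq^T)$, where $q:=(t-t^{-1},t^{-2})^T$. Then $q^Ty(t)=t$, $\nabla_x\mathcal L=0$, and $\alpha_I(G,\Lambda)=t^2$.

*AGP fails for $S^TGS$*, where $S:=\operatorname{Diag}(S_1,I)$ and $S_1:=\begin{pmatrix}1&1\\0&1\end{pmatrix}$. Stationarity in $X$ forces the upper left block $\Lambda_1$ of the multiplier to satisfy $-t^2\Lambda_1\to vv^T$, where $v:=S_1^{-1}e_2=(-1,1)^T$. The lower limit of the AGP measure is therefore at least $v^TM_+v$, with $M:=S_1^TZS_1=\begin{pmatrix}1&1\\1&0\end{pmatrix}$. This number is positive, because $M$ is indefinite and $v$ is not one of its eigenvectors.

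For matrices of order at least three, a single factor suffices in Theorem 5.3.

**Theorem 6.3.** *Let $m\ge3$. Then $\mathrm{AGP}_Q$ is sufficient for linear problems over $\mathbb S^m_+$ if, and only if, $Q$ is acute.*

*Proof.* By Theorem 5.2, it remains to build a counterexample when $Q$ is not acute. In that case there are unit vectors $y_1,y_2$ such that the matrices $B_i:=-y_iy_i^T$ satisfy $\langle B_1,QB_2\rangle<0$. Choose $\varepsilon>0$ and then $\theta>0$ so that

$$\mu_0:=B_2+\varepsilon B_1,\qquad\lambda_0:=B_1+\theta\mu_0$$

satisfy $\langle B_1,Q\mu_0\rangle<0$ and $\langle\lambda_0,Q\mu_0\rangle=0$. Both matrices are combinations of $B_1$ and $B_2$ with positive coefficients.

Since $m\ge3$, there is a unit vector $v$ orthogonal to $y_1$ and $y_2$. Let $U_t:=\exp(t(y_1v^T-vy_1^T))$, and define

$$p(t):=U_tvv^TU_t^T,\qquad\lambda(t):=U_t\lambda_0U_t^T,\qquad\mu(t):=U_t\mu_0U_t^T.$$

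Both $\lambda(t)$ and $\mu(t)$ are orthogonal to $p(t)$. Put $\Lambda(t):=\lambda(t)+\xi t\mu(t)$, choosing $\xi\in\mathbb R$ so that $\langle\Lambda'(0),Q\mu_0\rangle=-1$. For small $|t|$, we have $\Lambda(t)\in\mathcal K^\circ$.

Near the origin, the function $h(s,t):=\langle\Lambda(s),p(t)\rangle$ is nonpositive and vanishes on the diagonal. Hence $h_s=h_t=0$ and $h_{ss}=h_{tt}=-h_{st}$ on the diagonal. Moreover, $h_{tt}(0,0)=2y_1^T\lambda_0y_1=:-\kappa<0$. Consequently,

$$\langle\Lambda(0),p(t)\rangle=O(t^2),\qquad\langle\Lambda'(0),p(t)\rangle=\kappa t+O(t^2),\qquad\langle\Lambda''(0),p(0)\rangle=-\kappa. \tag{9}$$

Let $V:=\{\Lambda(0),\Lambda'(0)\}^\perp$, which contains $p(0)$. Consider the linear problem

$$\underset{z\in V}{\text{Minimize}}\ \ -\tfrac12\langle\Lambda''(0),z\rangle,\qquad\text{subject to}\ \ z\succeq0.$$

The point $p(0)$ is feasible. It is not optimal, since its value is $\kappa/2>0$ and $0$ is feasible.

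We look for $r_1,r_2\in\mathbb R$ such that $z(t):=p(t)+Q(r_1\lambda(t)+r_2\mu(t))$ lies in $V$. This is a $2\times2$ linear system whose matrix is

$$\begin{pmatrix}\langle\lambda_0,Q\lambda_0\rangle&0\\ \langle\Lambda'(0),Q\lambda_0\rangle&-1\end{pmatrix}+O(t).$$

By (9), its solution satisfies $r_1=O(t^2)$ and $r_2=\kappa t+O(t^2)$. Thus $z(t)\to p(0)$. For small $t>0$, the matrix $r_1\lambda_0+r_2\mu_0$ is a positive combination of $B_1$ and $B_2$, so (1) gives $\Pi_Q(z(t))=p(t)$.

With the multiplier $t^{-2}\Lambda(t)$, the AGP measure at $z(t)$ is zero. By Taylor's formula, the orthogonal projection of $t^{-2}\Lambda(t)$ onto $V$ converges to that of $\frac12\Lambda''(0)$. Hence (2) holds, and $p(0)$ satisfies $\mathrm{AGP}_Q$. □

### 6.3 Euclidean distance matrices and other cones

The cone $\mathcal E^m$ of Euclidean distance matrices is the image of $\mathbb S^{m-1}_+$ under a linear isomorphism onto the symmetric matrices with zero diagonal [11].

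**Corollary 6.4.** *For every $m\ge4$, some linear problem over $\mathcal E^m$ has a non-optimal point that satisfies AGP in the Frobenius inner product.*

*Proof.* Work in the space of symmetric matrices with zero diagonal. The matrix $e_1e_2^T+e_2e_1^T$ belongs to the dual of $\mathcal E^m$, since distances are nonnegative. It does not belong to $\mathcal E^m$, by the triangle inequality. Thus the inner product is not acute, and Theorem 6.3 applies. Enlarging the ambient space to $\mathbb S^m$ changes neither the projections of the constraint values nor the admissibility of the multipliers. □

Similarly, $(0,1,0)$ belongs to the dual of the exponential cone $\operatorname{cl}\{(x,y,z):y>0,\ ye^{x/y}\le z\}$, but not to the cone itself. Table 6.1 collects some consequences of Theorems 5.2 and 5.3.

| Cone $\mathcal K$ | Contains its dual | Convex problems over $\mathcal K$ | Linear problems over $\mathcal K\times\mathcal K$ |
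|---|---|---|---|
| Orthant, Lorentz, semidefinite, copositive | yes | sufficient | sufficient |
| $\{0\}^p\times\mathbb R^q_-$, with $p,q\ge1$ | no | not sufficient | sufficient |
| Exponential; completely positive of order $\ge2$; $\mathcal E^m$ with $m\ge3$ | no | not sufficient | not sufficient |

Table 6.1: Sufficiency of AGP with the usual inner products.

## 7 Final remarks

The conic AGP and CAKKT conditions are defined for every closed convex cone, but their meaning depends on the inner product. AGP is very sensitive to this choice. Unless the cone is a subspace, it certifies optimality in all convex problems only when the cone contains its dual. For other cones, Lemma 5.1 shows that adding the s-AKKT inequality to an AGP stopping test restores this guarantee. CAKKT is more stable. For cones with nonempty interior, its strongest version can be written without reference to any particular projection.

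Two questions remain open here. First, we characterized sufficiency for linear problems over $\mathcal K\times\mathcal K$ for all cones, but over a single factor only in special cases, including the Lorentz and semidefinite cones. Second, the counterexamples in Theorems 3.1 and 4.2 are smooth but not analytic. Lemma 3.3 and Example 6.1 give polynomial ones in several cases, and it would be interesting to find a comparison criterion for polynomial data.
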